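\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ps}{\mathbf P_\sigma}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}

\title[REM universality for exponentially many queries]{REM universality for exponentially many queries:\\ the assignment problem with linear random energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We match $N=\lfloor e^{cn}\rfloor$ independent random fields one-to-one with $N$ independent Ising configurations, a pair having energy $H_n(h,\sigma)=\sum_{i\le n}h_i(\sigma_i-m)$. We assume that the field is non-lattice with a finite third moment, and that $c$ lies below an explicit threshold, which for atomless fields is the entropy of one spin. The energy matrix has rank $O(\log N)$. We prove that, once its rows and columns are centered, it has the same local limit as a matrix of independent Random Energy Model (REM) levels. The assignment problem freezes at an explicit inverse temperature $\lambda$. We compute its ground-state energy per pair, and its free energy per pair at every $\beta\ne\lambda$, up to an error $o(1)$. For $\beta>\lambda$, the Gibbs weights with which a given field is matched to the configurations converge to the Poisson--Dirichlet law $\mathrm{PD}(\lambda/\beta,0)$.
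\end{abstract}
\maketitle

\section*{Introduction}

A disordered Hamiltonian shows REM universality when part of its spectrum, suitably centered, has the Poisson statistics of Derrida's model \cite{Der}. This was first proved in exponentially small energy windows \cite{BCMN,BK}, and then for subexponential random samples of configurations \cite{BGK}. Concetti and Franchini \cite{CF1,CF2} reached exponentially large samples for the linear Hamiltonian
\[
H_n(h,\sigma):=\sum_{i=1}^n h_i(\sigma_i-m),
\]
by letting the centering depend on the field $h$. They obtained a Poisson limit, Poisson--Dirichlet Gibbs weights and a freezing transition. They also observed that the Gibbs average is an attention map with a single query $h$, whose keys are the sampled configurations.

Here we take as many queries as keys, and ask whether the whole matrix of energies behaves as if its entries were independent. A test of this needs an interaction between the queries. We use exclusion: each key serves exactly one query. This constraint underlies doubly stochastic attention \cite{SABP}. At zero temperature it gives quadratic optimal transport between the two samples.

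With independent energies, this is the assignment problem solved by M\'ezard and Parisi \cite{MP1}. Rigorous results are due to Aldous \cite{Ald} and W\"astlund \cite{Was} at zero temperature, and to Shkrob \cite{Shk} at positive temperature. With geometric costs, independence has long been used as an approximation that should become exact in high dimension \cite{MP2,HBM}. Talagrand \cite{Tal} found the leading order for uniform points when the dimension grows after the number of points. We work in the regime of \cite{CF1,CF2}, where the dimension is proportional to the logarithm of the number of points.

More precisely, fix $m\in(-1,1)$. The spins $\sigma_i\in\{-1,1\}$ are i.i.d.\ with mean $m$ and joint law $\Ps$, and the $h_i$ are i.i.d.\ real random variables. Let $N:=\lfloor e^{cn}\rfloor$. Draw independent copies $h^1,\dots,h^N$ of $h$ (the \emph{queries}) and $\sigma^1,\dots,\sigma^N$ of $\sigma$ (the \emph{keys}). For a permutation $\pi$ of $\{1,\dots,N\}$ and $\beta>0$, set
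\[
\mathcal H_n(\pi):=\sum_{a=1}^N H_n(h^a,\sigma^{\pi(a)}),\qquad
Z_n(\beta):=\sum_\pi e^{\beta\mathcal H_n(\pi)},\qquad
G_n(a,b):=\frac{1}{Z_n(\beta)}\sum_{\pi:\,\pi(a)=b}e^{\beta\mathcal H_n(\pi)}.
\]
The Gibbs weights $G_n(a,b)$ form a doubly stochastic matrix. Define
\[
g(x):=\log\E\, e^{x(\sigma_1-m)},\qquad
G(\beta):=\min_{\mu\in\R}\E\, g(\beta h_1+\mu),\qquad
I(\beta):=\beta G'(\beta)-G(\beta).
\]
Throughout the paper we assume that
\begin{equation}\tag{A}\label{A}
\E|h_1|^3<\infty,\qquad h_1\text{ is not supported on an arithmetic progression},\qquad 0<c<I(\infty).
\end{equation}
The function $I$ increases strictly from $0$, and $I(\infty)$ is the entropy of $\sigma_1$ when $h_1$ has no atoms. Let $\lambda$ be the solution of $I(\lambda)=c$, and put
\[
\mathcal A_n:=nG'(\lambda)-\frac{\log n}{2\lambda}+\frac\kappa\lambda,
\]
where $\kappa$ is the explicit constant \eqref{eq:kappa}.

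The limit object is the Poisson weighted infinite tree $\mathcal T$ of \cite{Ald}. Each vertex has one child for each point $U$ of an independent unit-rate Poisson process on $(0,\infty)$. We call $U$ the \emph{rank} of the corresponding edge, and $-\log U$ its energy. The energies below a vertex thus form the REM process, with intensity $e^{-x}dx$.

\begin{theorem}[Energy matrix]\label{th:matrix}
Assume \eqref{A}. There are centerings $A_n(h)$ and $B_n(\sigma)$, with $\E[A_n+B_n]=\mathcal A_n+o(1)$, such that
\[
X_{ab}:=\lambda\bigl(H_n(h^a,\sigma^b)-A_n(h^a)-B_n(\sigma^b)\bigr)
\]
converges locally to $\mathcal T$. That is, for fixed $z\in\R$ and $r\ge1$, consider the ball of radius $r$ around a given query or key in the bipartite graph $\{X_{ab}>z\}$. Together with its energies, it converges in distribution to the corresponding ball around the root of $\mathcal T$.
\end{theorem}

\begin{theorem}[Gibbs weights]\label{th:PD}
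Assume \eqref{A} and $\beta>\lambda$. The decreasing rearrangement of $(G_n(1,b))_{b\le N}$ converges in distribution, in $\ell^1$, to $\mathrm{PD}(\lambda/\beta,0)$.
\end{theorem}

\begin{theorem}[Free energy]\label{th:F}
Assume \eqref{A}. Write $\alpha:=\lambda/\beta$, and let $\gamma$ be Euler's constant. With errors that tend to $0$ in $L^2$,
\[
\frac1N\log Z_n(\beta)=
\begin{cases}
n\bigl(c+G(\beta)\bigr)-1+o(1),&\beta<\lambda,\\[1mm]
\beta\mathcal A_n+\dfrac1\alpha\Bigl(\log\dfrac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}+2\gamma(1-\alpha)-1\Bigr)+o(1),&\beta>\lambda,
\end{cases}
\]
and
\[
\frac1N\max_\pi\mathcal H_n(\pi)=\mathcal A_n+\frac{2\gamma-1}{\lambda}+o(1).
\]
\end{theorem}

The terms of the ground-state energy have different origins. The leading one is the value of a transport problem for a single spin, with the mutual information bounded by $c$, of the kind studied in \cite{BWO}. The constant $\kappa$ comes from an entropic transport problem between the Gaussian fluctuations of a query and those of a key. The constant $2\gamma-1$ comes from the tree, and agrees with the large-dimension expansion of the cavity prediction in \cite{HBM}.

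Theorem~\ref{th:matrix} does not by itself imply the other two, because a local limit ignores a vanishing fraction of the queries, each of which may lose an energy of order $n$. We therefore replace the energies by ranks that are exactly uniform from both sides. This gives a coupling with $\mathcal T$ at a depth that grows with $n$. On the tree we adapt Aldous's variational argument \cite{Ald} to the Bethe functional, whose concavity is due to Vontobel \cite{Von}.

\section*{The conditional kernel}

We first compute the joint tail of the energy and the magnetization of one key, given one query, and read off the two centerings. Constants $C$ do not depend on $n$, and $v:=1-m^2$.

The minimizer $\mu_\beta$ in the definition of $G$ is the unique solution of $\E g'(x)=0$, where $x:=\beta h_1+\mu_\beta$. Hence
\[
G'(\beta)=\E[h_1g'(x)],\qquad G''(\beta)=\E[h_1^2g''(x)]-\frac{\E[h_1g''(x)]^2}{\E g''(x)}>0 .
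\]
Let $Q_\beta$ be the law of $(h_1,\sigma_1)$ whose density with respect to the product law $Q_0$ is
\begin{equation}\label{eq:Q}
e^{x(\sigma_1-m)-g(x)}=1+\frac{(\sigma_1-m)g'(x)}{v}.
\end{equation}
It has the same two marginals as $Q_0$, and its mutual information is $\E[xg'(x)-g(x)]=I(\beta)$. If $h_1$ has no atoms, then $|x|\to\infty$ in probability as $\beta\to\infty$, so that $I(\infty)$ is the entropy of $\sigma_1$.

From now on $x_i:=\lambda h_i+\mu_\lambda$, and
\[
S:=\sum_{i=1}^n(\sigma_i-m),\qquad
L:=\sum_{i=1}^n\bigl(x_i(\sigma_i-m)-g(x_i)\bigr)=\lambda H_n+\mu_\lambda S-\sum_{i=1}^ng(x_i).
\]
Given $h$, the vector $(S,L)$ has mean $(0,cn)+\sqrt n\,\xi$ and covariance $n\Sigma_n$ under the probability measure $e^L\Ps$, where
\[
\xi:=\frac1{\sqrt n}\sum_{i=1}^n\begin{pmatrix}g'(x_i)\\ x_ig'(x_i)-g(x_i)-c\end{pmatrix},\qquad
\Sigma_n:=\frac1n\sum_{i=1}^ng''(x_i)\begin{pmatrix}1&x_i\\x_i&x_i^2\end{pmatrix}.
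\]
The vector $\xi$ is centered. Let $\Xi$ be its covariance matrix. The matrix $\Sigma:=\E\Sigma_n$ is positive definite, and we write $\varphi_\Sigma$ for the centered Gaussian density with this covariance.

Call $h$ \emph{good} if its empirical distribution function is uniformly within $n^{-2/5}$ of the distribution function of $h_1$. Call $\sigma$ \emph{good} if $|S|\le n^{3/5}$. By the Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities, each is bad with probability at most $2\exp(-n^{1/5}/2)$. The derivatives of $g$ of order at least two decay exponentially, so the summands of $\xi$ and $\Sigma_n$ are functions of $x_i$ of bounded variation. For good $h$ we thus have $|\xi|\le Cn^{1/10}$ and $|\Sigma_n-\Sigma|\le Cn^{-2/5}$.

We claim that, uniformly over good $h$, values $k$ of $S$ with $|k|\le n^{3/5}$, and $|y-cn|\le n^{3/5}$,
\begin{equation}\label{eq:llt}
\Ps(S=k,\,L>y)=\frac{2+o(1)}n\,e^{-y}\varphi_\Sigma(\zeta),\qquad \zeta:=\frac{(k,\,y-cn)}{\sqrt n}-\xi .
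\end{equation}
To prove this, tilt $e^L\Ps$ by a further factor $e^{\theta\cdot(S,L)}$, with $\theta:=n^{-1/2}\Sigma^{-1}\zeta=O(n^{-2/5})$. Denote the resulting expectation by $\E_\theta$. The third derivatives of the log-Laplace transform of $(S,L)$ are $O(n)$ near the origin. By Taylor's formula, $(S,L)$ now has mean $(k,y)+O(n^{1/5})$ and covariance $n(\Sigma+o(1))$, and
\[
\Ps(S=k,\,L>y)=e^{-y-\frac12\zeta\cdot\Sigma^{-1}\zeta+O(n^{-1/5})}\;
\E_\theta\bigl[e^{-(1+\theta_2)(L-y)};\,S=k,\,L>y\bigr].
\]
The characteristic function satisfies
\[
\bigl|\E_\theta e^{iq\cdot(S,L)}\bigr|\le\exp\Bigl(-\frac12\sum_{j=1}^ng''\bigl((1+\theta_2)x_j+\theta_1\bigr)\sin^2(q_1+q_2x_j)\Bigr).
\]
Since $h$ is good and $h_1$ is non-lattice, for large $n$ this is at most $e^{-\varepsilon_Tn|q|^2}$ on $[-\frac\pi2,\frac\pi2]\times[-T,T]$, with $\varepsilon_T>0$ for each fixed $T$. Fourier inversion, the central limit theorem and dominated convergence give
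\[
n\,\E_\theta[u(L-y);\,S=k]\longrightarrow2\varphi_\Sigma(0)\int u
\]
for every integrable continuous $u$ with compactly supported Fourier transform. The left side is also bounded uniformly over translates of $u$. By the usual approximation \cite[Chapter~10]{Bre}, the limit extends to compactly supported Riemann integrable $u$. The uniform bound controls the exponential tail of our test function, and \eqref{eq:llt} follows.

In the exponent of $\varphi_\Sigma(\zeta)$ there is one term that couples $S$ with $h$, and centering rows and columns cannot remove it. We absorb it into a Gaussian copula. Define $\tau\ge0$, $\varrho\in[0,1)$ and two standardized variables by
\[
\tau^2:=v(\Sigma^{-1}\Xi\Sigma^{-1})_{11},\qquad \frac{\varrho}{1-\varrho^2}=\tau,\qquad
s:=\frac S{\sqrt{vn}},\qquad t:=\frac{\sqrt v}{\tau}(\Sigma^{-1}\xi)_1,
\]
with $t:=0$ if $\tau=0$. The density of a standard Gaussian pair with correlation $\varrho$, relative to an independent pair, is
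\[
\psi(s,t):=(1-\varrho^2)^{-1/2}\exp\Bigl(\tau st-\frac{\tau\varrho}2(s^2+t^2)\Bigr).
\]
For good $h$ and good $\sigma$ put
\[
\Phi(h):=cn+\frac12\log\frac{v(1-\varrho^2)}{2\pi n\det\Sigma}-\frac12\,\xi\cdot\Sigma^{-1}\xi+\frac{\tau\varrho}2t^2,\qquad
\Psi(\sigma):=\frac{1+\tau\varrho-v(\Sigma^{-1})_{11}}2\,s^2 .
\]
For bad $h$ put $\Phi(h):=n^2$, and for bad $\sigma$ put $\Psi(\sigma):=n^2$. The centerings are
\[
\lambda A_n(h):=\Phi(h)+\sum_{i=1}^ng(x_i),\qquad \lambda B_n(\sigma):=\Psi(\sigma)-\mu_\lambda S,
\]
so that the centered energy is $X=L-\Phi-\Psi$. Since $c+G(\lambda)=\lambda G'(\lambda)$, we get $\E[A_n+B_n]=\mathcal A_n+o(1)$, with
\begin{equation}\label{eq:kappa}
\kappa:=\frac12\log\frac{v(1-\varrho^2)}{2\pi\det\Sigma}+\frac{1-v(\Sigma^{-1})_{11}-\tr(\Sigma^{-1}\Xi)}2+\tau\varrho .
\end{equation}

For good pairs, $\Phi+\Psi=cn+O(n^{1/5})$. Moving $y$ by $O(n^{3/10})$ changes $\log\varphi_\Sigma(\zeta)$ by $o(1)$. Dividing \eqref{eq:llt} by the de Moivre--Laplace estimate of $\Ps(S=k)$, we obtain, uniformly over good $h$ and good values of $S$,
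\begin{equation}\label{eq:kernel}
N\,\Ps(X>z\mid S)=(1+o(1))\,\psi(s,t)\,e^{-z},\qquad |z|\le2n^{3/10}.
\end{equation}
The sum of $\psi(s,t)\Ps(S=k)$ over good $k$ is at most $1+o(1)$, being asymptotic to part of a Riemann sum of a Gaussian density. For $|z|>n^{3/10}$ we use $\Ps(L>y)\le e^{-y}$ instead. Hence there is a sequence $\varepsilon_n\to0$ such that, for every $h$ and every $z\in\R$,
\begin{equation}\label{eq:tail}
N\,\Ps(X>z)\le e^{-z+\varepsilon_n(1+|z|)} .
\end{equation}
We also record the crude bound
\begin{equation}\label{eq:crude}
|X|\le C\bigl(n^2+\|h\|_1\bigr).
\end{equation}

\section*{REM universality of the energy matrix}

We now construct the ranks, couple them with $\mathcal T$, and prove Theorem~\ref{th:matrix}.

\subsection*{Ranks} Give each query a label $i\in\{1,\dots,n\}$, the index of the $n$-quantile interval of $t$ in which it falls. Atoms are split by independent randomization, so that $i$ is exactly uniform. Give each key a label $j$ in the same way, using $s$. Let $\psi_n(i,j)$ be the Gaussian average of $\psi$ over the product of the corresponding Gaussian quantile intervals. Every row and every column of $\psi_n$ has average $1$, so $0<\psi_n\le n$. By the central limit theorem, $\psi_n(i,j)-\psi(s,t)\to0$ uniformly for bounded $(s,t)$.

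For a pair $(h,\sigma)$, let $\sigma'$ be uniform among the configurations with the same magnetization as $\sigma$. With a uniform variable $V\in[0,1]$, drawn independently for each pair, define
\[
R:=\mathbf P_{\sigma'}\bigl(X(h,\sigma')>X(h,\sigma)\bigr)+V\,\mathbf P_{\sigma'}\bigl(X(h,\sigma')=X(h,\sigma)\bigr),\qquad
U:=\frac{NR}{\psi_n(i,j)} .
\]
The variable $R$ is uniform given $(h,S,i,j)$. Permuting the coordinates of $\sigma$ is equivalent to permuting those of $h$, and $t$ and $\Phi$ are symmetric functions of $h$. So $R$ is also uniform given $\sigma$, $i$, $j$ and the unordered entries of $h$. Averaging over the other label, we find
\begin{equation}\label{eq:regular}
\mathbb P(U\le u\mid h,i)=\mathbb P(U\le u\mid\sigma,j)=\frac uN,\qquad 0\le u\le \frac Nn .
\end{equation}

Let $\mathbb P_u$ be the law of a labelled pair given $U=u$. Under $\mathbb P_u$ the query and the key each keep their original law, and $(h,S,i,j)$ has density $\psi_n(i,j)$ with respect to its original law. We claim that
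\begin{equation}\label{eq:rank}
\sup_{1/n\le u\le n^8}\E_u|X+\log u|\longrightarrow0 .
\end{equation}
Outside an event of probability $O(\exp(-n^{1/5}/2))$, the pair is good and $\psi_n\ge \exp(-n^{1/5})$. The exceptional event is negligible by \eqref{eq:crude}. Off it, \eqref{eq:kernel} gives
\[
X+\log u=\log\psi(s,t)-\log\psi_n(i,j)+o(1),
\]
which tends to $0$ in probability. The term $|\log\psi|\le C(1+s^2+t^2)$ is uniformly integrable. So is $|\log\psi_n|$, since $\E_u\psi_n^{\pm\varepsilon}=\E\psi_n^{1\pm\varepsilon}$ is bounded for small $\varepsilon$, by Jensen's inequality. This proves \eqref{eq:rank}.

\subsection*{Coupling with the tree} Let $D:=n^8$, and keep only the edges of $\mathcal T$ of rank at most $D$. Mark its vertices alternately with labelled queries and labelled keys. The mark of the root has its original law. The mark of a child along an edge of rank $u$ is drawn from $\mathbb P_u$, given the mark of its parent. Given all the ranks, the two marks on an edge of rank $u$ then have law $\mathbb P_u$. We prove the following statement.

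\smallskip
\noindent\textbf{(C)} \emph{The ball of radius $\lceil\log^2n\rceil$ around a given vertex of the graph $\{U_{ab}\le D\}$, with its ranks and marks, can be coupled with the same ball of the marked tree so that they differ with probability $O(\exp(-n^{1/6}))$.}
\smallskip

The ball of the tree has expected size $\exp O(\log^3n)$. We may therefore assume that it has at most $\exp(2n^{1/6})$ vertices, and then that all its marks are good.

Explore the graph breadth first. Given the past, the undiscovered vertices are independent, each being conditioned only on not being adjacent to a processed vertex. By \eqref{eq:regular}, this condition fails with exponentially small probability. Again by \eqref{eq:regular}, and up to an exponentially small error in total variation, the new neighbours of the current vertex are its Poisson children, with those adjacent to a processed vertex deleted. Thus the two balls can be made to agree unless the tree contains a \emph{collision}: a query and a key that are not joined in the tree, but whose marks give a rank at most $D$.

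For a good pair, $U\le D$ implies $L\ge cn-2n^{3/10}$, by \eqref{eq:kernel}. Given the shape of the tree, the transition density of the marks along an edge is $(N/D)\,\mathbb P(U\le D\mid\text{marks})$. On good pairs it is therefore at most $\exp(L+2n^{3/10})$. Along a path with $2k+1=O(\log^2n)$ edges, the law of good marks is then at most $e^{o(n)}$ times that of the chain whose steps have law $Q_\lambda^{\otimes n}$. By \eqref{eq:Q}, the two ends of this chain have i.i.d.\ coordinates with law
\[
\vartheta^kQ_\lambda+(1-\vartheta^k)Q_0,\qquad \vartheta:=\frac{\E g'(x_1)^2}{v}=1-\frac{\E g''(x_1)}v<1 .
\]
Let $\ell$ be one summand of $L$. It is bounded above, has mean $c$ under $Q_\lambda$, and satisfies $\E_{Q_0}e^\ell=1$. For $k\ge1$ and small $\varepsilon>0$, the mean of $e^{\varepsilon\ell}$ under the mixture is at most
\[
1+\vartheta\bigl(\E_{Q_\lambda}e^{\varepsilon\ell}-1\bigr)<e^{\varepsilon c}.
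\]
By Chernoff's bound, the two ends collide with exponentially small probability. A union bound over the pairs of vertices proves (C).

\subsection*{Proof of Theorem~\ref{th:matrix}} Fix $z$. By \eqref{eq:regular} and \eqref{eq:rank}, the graph $\{U_{ab}<e^{-z}\}$ has $Ne^{-z}$ edges on average, and all but $o(N)$ of them satisfy $X_{ab}>z$. By \eqref{eq:tail}, the graph $\{X_{ab}>z\}$ has at most $N(e^{-z}+o(1))$ edges on average. The two graphs thus differ in $o(N)$ edges. Balls of fixed radius in the first graph have tight size, so only $o(N)$ of them meet such an edge. The theorem follows from (C) and \eqref{eq:rank}. \qed

\section*{Poisson--Dirichlet structure of the Gibbs weights}

Fix $\beta>\lambda$ and $\alpha=\lambda/\beta\in(0,1)$, and let $w_{ab}:=e^{X_{ab}/\alpha}$. Every permutation uses each row and each column once. So the centering does not change the Gibbs measure, and
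\begin{equation}\label{eq:center}
\frac1N\E\log Z_n(\beta)=\beta\mathcal A_n+P_n(\alpha)+o(1),\qquad P_n(\alpha):=\frac1N\E\log\per w .
\end{equation}
We first solve a variational problem on $\mathcal T$. We then bound $P_n(\alpha)$ from both sides, and find that the Gibbs weights must converge to the maximizer.

\subsection*{The problem on the tree} On $\mathcal T$ put $w_e:=U_e^{-1/\alpha}$. An \emph{invariant fractional matching} is a random family $p_e\ge0$, summing to $1$ at each vertex, such that the decorated tree is unimodular, that is, satisfies the mass transport principle \cite{AL}. With $o$ the root, set
\[
J(w,p):=p\log\frac wp+(1-p)\log(1-p),\qquad \mathcal B(p):=\E\sum_{e\ni o}J(w_e,p_e).
\]
Since $J(w,p)\le\log(1+w)$ and $\int_0^\infty\log(1+u^{-1/\alpha})\,du<\infty$, this is well defined in $[-\infty,\infty)$.

The cavity equation is $Y\overset{d}{=}\sum_kU_k^{-1/\alpha}/Y_k$, where $(U_k)$ is a unit Poisson process and the $Y_k$ are independent copies of $Y$. The points $U_kY_k^\alpha$ form a Poisson process of rate $\E Y^{-\alpha}$. The stable variable $Y_*:=\sum_kU_k^{-1/\alpha}$ has moments
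\begin{equation}\label{eq:stable}
\E Y_*^{-q}=\Gamma(1-\alpha)^{-q/\alpha}\,\frac{\Gamma(1+q/\alpha)}{\Gamma(1+q)},\qquad q>-\alpha .
\end{equation}
The cavity equation is therefore solved by
\begin{equation}\label{eq:Y}
Y:=\chi^{1/\alpha}Y_*,\qquad \chi:=\bigl(\Gamma(1-\alpha)\Gamma(1+\alpha)\bigr)^{-1/2}=\E Y^{-\alpha}.
\end{equation}
As in \cite{Ald}, Kolmogorov's extension theorem gives a unimodular family $(Y_{a\to b})$ on the directed edges of $\mathcal T$ with
\[
Y_{a\to b}=\sum_{a'\sim a,\ a'\ne b}\frac{w_{aa'}}{Y_{a'\to a}} .
\]
The variables entering the root are i.i.d.\ copies of $Y$, independent of the ranks at the root. Define
\[
Y_a:=\sum_{b\sim a}\frac{w_{ab}}{Y_{b\to a}},\qquad
\hat p_{ab}:=\frac{w_{ab}}{Y_{b\to a}Y_a}=\frac{w_{ab}}{w_{ab}+Y_{a\to b}Y_{b\to a}} .
\]
Then $\hat p$ is an invariant fractional matching. Its entries at the root are the normalized jumps of an $\alpha$-stable subordinator, so their decreasing rearrangement has law $\mathrm{PD}(\alpha,0)$ \cite[Proposition~10]{PY}.

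Let $p$ be any invariant fractional matching. Take it independent of $(Y_{a\to b})$ given the ranks, which preserves unimodularity. From $w_{ab}=\hat p_{ab}(1-\hat p_{ab})Y_aY_b$ we get
\[
\sum_{e\ni o}J(w_e,p_e)=\log Y_o+\sum_{b\sim o}p_{ob}\log Y_b+\sum_{e\ni o}\log(1-\hat p_e)-\Delta,
\]
where
\[
\Delta:=\sum_{e\ni o}p_e\log\frac{p_e}{\hat p_e}-\sum_{e\ni o}(1-p_e)\log\frac{1-p_e}{1-\hat p_e}.
\]
The last series converges absolutely. Mass transport gives $\E\sum_bp_{ob}\log Y_b=\E\log Y_o$, so
\begin{equation}\label{eq:var}
\mathcal B(p)=f(\alpha)-\E\Delta,\qquad f(\alpha):=2\E\log Y+\E\sum_{e\ni o}\log(1-\hat p_e).
\end{equation}
The constant $f(\alpha)$ is finite, and is computed in the next section.

Put $\delta:=p-\hat p$ and $p^\theta:=\hat p+\theta\delta$. Since $\sum_e\delta_e=0$, Taylor's formula gives
\[
\Delta=\int_0^1(1-\theta)\Bigl(\sum_e\frac{\delta_e^2}{p_e^\theta}-\sum_e\frac{\delta_e^2}{1-p_e^\theta}\Bigr)d\theta .
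\]
The Cauchy--Schwarz inequality, applied to $\delta_e=-\sum_{e'\ne e}\delta_{e'}$, yields
\[
\frac{\delta_e^2}{1-p_e^\theta}\le p_e^\theta\sum_{e'}\frac{\delta_{e'}^2}{p_{e'}^\theta}.
\]
Summing over $e$ shows that $\Delta\ge0$. If equality holds, then for every $e$ the ratio $\delta_{e'}/p^\theta_{e'}$ is constant over $e'\ne e$, which forces $\delta=0$. Hence
\begin{equation}\label{eq:max}
\mathcal B(p)\le f(\alpha),\quad\text{with equality if and only if }p=\hat p\text{ almost surely.}
\end{equation}
Applying \eqref{eq:max} to a conditionally independent copy of $\hat p$, we see that $\hat p$ is a measurable function of the ranks.

\subsection*{Lower bound} We prove that
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}P_n(\alpha)\ge f(\alpha).
\end{equation}
Gurvits's inequality \cite{GS} states that $\log\per w\ge\sum_{a,b}J(w_{ab},p_{ab})$ for every positive matrix $w$ and every doubly stochastic $p$. If $p$ is only substochastic, we can increase its entries to make it doubly stochastic. Since $\partial_pJ\ge\log w-1$, this gives
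\begin{equation}\label{eq:gurvits}
\log\per w\ge\sum_{a,b}J(w_{ab},p_{ab})-\sum_ar_a\bigl(1+\max_b|\log w_{ab}|\bigr),\qquad r_a:=1-\sum_bp_{ab}.
\end{equation}
We construct $p$ on the tree, by a rule of range $O(\log n)$, in two steps.

\emph{Step 1.} Reserve each edge independently with probability $\varepsilon$. The other edges form copies of $\mathcal T$ with ranks divided by $1-\varepsilon$. Let $\hat p$ now denote their optimal fractional matching, whose value is $f(\alpha)+\alpha^{-1}\log(1-\varepsilon)$. Fix a large integer $d$, and set $\hat p_e$ to $0$ unless $1/d\le U_e\le d$. As $\E[\hat p_e\mid U_e=u]\le Cu^{-1/\alpha}$, the mass removed at a vertex is on average at most a negative power of $d$.

Replace each remaining entry by its conditional expectation given the unreserved edges of rank at most $r$ within distance $r$. Divide it by the maximum of $1$ and the sums at its two endpoints. By martingale convergence, both operations have a vanishing effect as $r\to\infty$ with $d$ fixed. Finally round down to a multiple of $1/K$, where $K:=d^2$. This changes the mean mass by $O(1/d)$ and the value by $O(d^{-1}\log d)$.

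For $r=r(d)$ large, we obtain a rule of bounded range. Its value is at least $f(\alpha)+\alpha^{-1}\log(1-\varepsilon)-o_d(1)$, and its mean deficit $\eta_0$ at a vertex is at most a negative power of $d$.

\emph{Step 2.} Give each vertex $K$ slots of mass $1/K$, of which Step~1 has filled some. Attach each reserved edge to an independent uniform slot at each endpoint. Let $\eta_k$ be the probability that a uniform slot of the root is free before round $k=0,1,\dots$. The rounds use the reserved edges with ranks in consecutive intervals, starting from $1$. The interval of round $k$ has length $K/(\varepsilon\eta_k)$. In each round we give mass $1/K$ to every edge that joins two free slots and is the only such edge at both of them.

Before round $k$, the states of the vertices do not depend on the edges of that round. Each slot therefore sees a Poisson$(1)$ number of edges leading to free slots, and
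\[
\eta_{k+1}=(1-e^{-2})\,\eta_k .
\]
We stop as soon as $\eta_k\le n^{-6}$. This takes $O(\log n)$ rounds. The ranks used in round $k$ are at most $CK/(\varepsilon\eta_k)$, which is less than $D$ for large $n$. The total contribution of Step~2 to the value is at least
\[
-C\sum_k\eta_k\log\frac{eK}{\varepsilon\eta_k}\ge-C\eta_0\log\frac{eK}{\varepsilon\eta_0}=-o_d(1).
\]

Now run this rule on the universal cover of the graph $\{U_{ab}\le D\}$, with the auxiliary choices lifted from the graph. The result is a substochastic matrix. By (C), any given row agrees with the row of the root of the tree, except with probability $O(\exp(-n^{1/6}))$. By \eqref{eq:crude}, this exception is negligible. The rule does not read the marks, so by \eqref{eq:rank} replacing $-\log U$ with $X$ changes the expected value by $o(1)$. Finally $\E r_a^2\le 2n^{-6}$, so by \eqref{eq:crude} the last sum in \eqref{eq:gurvits} has mean $O(N/n)$. Letting $n\to\infty$, then $d\to\infty$, then $\varepsilon\to0$, we obtain \eqref{eq:lower}.

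\subsection*{An entropy bound} The upper bound uses the accuracy of the Bethe approximation for matchings on locally tree-like graphs; see \cite{Lel}. We prove the form that we need. Consider graphs with $2N$ vertices and degrees at most $d^2$, in which all but $o(N)$ balls of any fixed radius are trees. Let $M$ be any random matching, with edge probabilities $p_e$, which leaves each vertex $a$ unmatched with probability $r_a\ge1/d$. Then its entropy satisfies
\begin{equation}\label{eq:entropy}
\Ent(M)\le\mathcal S(p)+o(N),\qquad \mathcal S(p):=\sum_eJ(1,p_e)-\sum_ar_a\log r_a,
\end{equation}
where $a$ runs over all vertices.

Discard the edges with $p_e=0$. For $0<\theta\le1$ let $r_a(\theta):=1-\theta\sum_{e\ni a}p_e$, and let $\mathcal Z(\theta)$ be the partition function of all matchings with edge weights
\[
\omega_{ab}(\theta):=\frac{\theta p_{ab}(1-\theta p_{ab})}{r_a(\theta)r_b(\theta)}\le\theta d^2 .
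\]
On a tree, the probability $y_{a\to b}$ that $a$ is unmatched once $b$ is removed obeys the Heilmann--Lieb recursion \cite{HL}
\[
y_{a\to b}=\Bigl(1+\sum_{a'\sim a,\ a'\ne b}\omega_{aa'}y_{a'\to a}\Bigr)^{-1}.
\]
In the variables $\log y$, this contracts the supremum norm by the factor $d^4/(1+d^4)$. One solution is $y_{a\to b}=r_a(\theta)/(1-\theta p_{ab})$, and it gives the edge $e$ probability $\theta p_e$. Conditioning on the matching outside a large tree-like ball, we conclude that all but $o(N)$ edges have probability $\theta p_e(1+o(1))$. Every edge has probability at most $\theta d^2$, and $|\partial_\theta\log\omega_e|\le\theta^{-1}+3d$. Hence, uniformly in $\theta$,
\[
\frac d{d\theta}\Bigl(\log\mathcal Z(\theta)-\sum_e\theta p_e\log\omega_e\Bigr)=-\sum_ep_e\log\omega_e+o(N)=\frac d{d\theta}\mathcal S(\theta p)+o(N).
\]
Integrating from $0$ to $1$ and using $\Ent(M)+\sum_ep_e\log\omega_e(1)\le\log\mathcal Z(1)$ proves \eqref{eq:entropy}.

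\subsection*{Upper bound} Write $p_{ab}:=G_n(a,b)$, and let $\pi$ be drawn from the Gibbs measure. Then
\begin{equation}\label{eq:gibbs}
\log\per w=\sum_{a,b}p_{ab}\log w_{ab}+\Ent(\pi).
\end{equation}
We first check that no mass escapes to large ranks. Let $W_a:=\sum_bw_{ab}$. Let $W_a^>$ and $p_a^>$ be the sums of $w_{ab}$ and of $p_{ab}$ over the keys with $U_{ab}>d$. By \eqref{eq:tail} and $\alpha<1$, the variables $\log_+W_a$ are uniformly integrable. By \eqref{eq:tail} and the proof of Theorem~\ref{th:matrix}, $W_a^>\to0$ in probability as $n\to\infty$ and then $d\to\infty$. Subadditivity of the entropy and the log-sum inequality give
\[
\log\per w\le\sum_{a,b}p_{ab}\log\frac{w_{ab}}{p_{ab}}\le\sum_a\Bigl(\log2+\log_+W_a-p_a^>\log_+\frac1{W_a^>}\Bigr).
\]
Comparing with \eqref{eq:lower}, we get $\lim_{d\to\infty}\limsup_{n\to\infty}\E p_a^>=0$.

Root the graph, decorated with $(U,p)$, at a uniform vertex. By (C), every subsequence has a further subsequence that converges locally. The limit is unimodular, and by the last estimate it is an invariant fractional matching $p^\infty$ on $\mathcal T$.

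Keep the edges with $1/d\le U\le d$ and $|X+\log U|\le1$ whose endpoints each have at most $d^2$ edges of rank at most $d$. Let $M$ consist of the kept edges of $\pi$, each retained independently with probability $1-1/d$. Its edge probabilities are $p'_e=(1-1/d)p_e$. Let $r_a\ge1/d$ be the probability that $M$ misses the vertex $a$. Then
\[
\Ent(\pi)\le\Ent(M)+\sum_{\text{queries }a}r_a\Ent\bigl(\pi(a)\mid M\text{ misses }a\bigr).
\]
Given that $M$ misses $a$, the entropy of $\pi(a)$ plus the mean of $\log w_{a\pi(a)}$ is at most $\log W_a$. So \eqref{eq:gibbs} and \eqref{eq:entropy} yield
\[
\E\log\per w\le\E\Bigl[\sum_{e\text{ kept}}J(w_e,p_e')-\sum_{\text{vertices }a}r_a\log r_a+\sum_{\text{queries }a}r_a\log_+W_a\Bigr]+o(N).
\]
Divide by $N$, and let $n\to\infty$ along the subsequence and then $d\to\infty$. Since $p^\infty$ sums to $1$ at each vertex, $\E r_a\to0$, and the last two sums vanish. To the first we apply Fatou's lemma, with the majorant $\log(1+w)$. Together with \eqref{eq:lower} and \eqref{eq:max}, this gives, along the subsequence,
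\[
f(\alpha)\le\liminf P_n(\alpha)\le\limsup P_n(\alpha)\le\mathcal B(p^\infty)\le f(\alpha).
\]
The subsequence was arbitrary, so
\begin{equation}\label{eq:limit}
P_n(\alpha)\longrightarrow f(\alpha).
\end{equation}

\subsection*{Proof of Theorem~\ref{th:PD}} By the equality case of \eqref{eq:max}, every limit $p^\infty$ equals $\hat p$, which is a function of the ranks. The same holds when the root is a query, since this event has probability $1/2$ and the ranks have the same limit on it. Thus the entries $G_n(1,b)$, listed by increasing rank, converge in distribution to the entries of $\hat p$ at the root. Both sequences sum to $1$, so the convergence holds in $\ell^1$. The rearranged limit has law $\mathrm{PD}(\alpha,0)$. \qed

\smallskip
These weights differ from those of an isolated query. The competition of the other queries divides the Boltzmann factor of each key by an independent stable variable $Y_{b\to o}$, an operation that preserves the Poisson--Dirichlet law.

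\section*{Free energy}

It remains to prove Theorem~\ref{th:F}. Resampling one query or one key changes every $\mathcal H_n(\pi)$ by at most $4\max_a\|h^a\|_1$, where the maximum includes the resampled query. By the Efron--Stein inequality and $\E|h_1|^3<\infty$, both quantities in the theorem have variance $O(n^2N^{-1/3})$. It is therefore enough to compute their means.

\subsection*{Low temperature} By \eqref{eq:center} and \eqref{eq:limit}, we only need to evaluate $f(\alpha)$. Differentiating \eqref{eq:stable} at $q=0$ and using \eqref{eq:Y}, we get
\[
2\E\log Y=\frac1\alpha\Bigl(\log\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}+2\gamma(1-\alpha)\Bigr).
\]
With $Y'$ an independent copy of $Y$,
\[
\E\sum_{e\ni o}\log(1-\hat p_e)=-\E\int_0^\infty\log\Bigl(1+\frac{u^{-1/\alpha}}{YY'}\Bigr)du=-\chi^2\frac\pi{\sin\pi\alpha}=-\frac1\alpha .
\]
Inserting both values in \eqref{eq:var} gives the formula for $\beta>\lambda$.

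\subsection*{Ground state} Let $E_n:=N^{-1}\E\max_\pi\sum_aX_{a\pi(a)}$. For $\alpha<1/2$,
\[
\frac{E_n}\alpha\le P_n(\alpha)\le P_n(1/2)+\Bigl(\frac1\alpha-2\Bigr)E_n .
\]
Letting $n\to\infty$ and then $\alpha\to0$, we find $E_n\to\lim_{\alpha\to0}\alpha f(\alpha)=2\gamma-1$.

\subsection*{High temperature} Let $\beta<\lambda$. Define $L$ with $x_i=\beta h_i+\mu_\beta$, and now put $w_{ab}:=e^{L(h^a,\sigma^b)}$. Then
\[
\frac1N\E\log Z_n(\beta)=nG(\beta)+\frac1N\E\log\per w .
\]
By \eqref{eq:Q}, $w_{ab}$ has mean $1$ given $h^a$, and also given $\sigma^b$. Thus $\E\per w=N!$, and Jensen's inequality bounds the last term by $cn-1+o(1)$.

For the opposite bound, choose $c'$ with $I(\beta)<c'<c$, and consider the matrix with entries $N^{-1}w_{ab}\mathbf 1\{w_{ab}\le e^{c'n}\}$. Given $h^a$, its $a$th row sum has mean at most $1$ and variance at most $e^{c'n}/N$. The unconditional mean is $Q_\beta^{\otimes n}(L\le c'n)$, which is exponentially close to $1$ by Chernoff's bound. So the row sums, and likewise the column sums, are exponentially close to $1$ in $L^1$.

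Divide each entry by the maximum of $1$, its row sum and its column sum. This gives a substochastic matrix $p\le w/N$ whose row deficits have exponentially small mean. Since $J(w_{ab},p_{ab})\ge p_{ab}(\log N-1)$, inequality \eqref{eq:gurvits} gives $N^{-1}\E\log\per w\ge cn-1-o(1)$. This completes the proof of Theorem~\ref{th:F}. \qed

\smallskip
The theorem also applies to the Sinkhorn normalization of \cite{SABP}, which maximizes
\[
\frac1N\sum_{a,b}p_{ab}\bigl(\beta H_n(h^a,\sigma^b)-\log p_{ab}\bigr)
\]
over doubly stochastic $p$. By subadditivity of the entropy and Gurvits's inequality, this maximum lies between $N^{-1}\log Z_n(\beta)$ and $N^{-1}\log Z_n(\beta)+1$. It therefore has the same freezing point and the same logarithmic correction.

\section*{Conclusion}

Under assumption \eqref{A}, REM universality for the linear random energy extends from one field to exponentially many fields acting on the same configurations. It is accurate enough to solve a model in which the fields compete. Once the keys are centered as well as the queries, the cavity solution for independent energies is exact in the frozen phase, up to $o(1)$ per pair, and the Gibbs weights of each query are Poisson--Dirichlet. We have not treated lattice fields, rates $c\ge I(\infty)$, or the lower-order terms at $\beta=\lambda$.

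\begin{thebibliography}{99}
\bibitem{Ald} D.~Aldous, \emph{The $\zeta(2)$ limit in the random assignment problem}, Random Structures Algorithms 18 (2001).
\bibitem{AL} D.~Aldous and R.~Lyons, \emph{Processes on unimodular random networks}, Electron. J. Probab. 12 (2007).
\bibitem{BWO} Y.~Bai, X.~Wu and A.~\"Ozg\"ur, \emph{Information constrained optimal transport: from Talagrand, to Marton, to Cover}, IEEE Trans. Inform. Theory 69 (2023).
\bibitem{BGK} G.~Ben Arous, V.~Gayrard and A.~Kuptsov, \emph{A new REM conjecture}, In and Out of Equilibrium 2, Birkh\"auser, 2008.
\bibitem{BCMN} C.~Borgs, J.~Chayes, S.~Mertens and C.~Nair, \emph{Proof of the local REM conjecture for number partitioning I, II}, Random Structures Algorithms 34 (2009).
\bibitem{BK} A.~Bovier and I.~Kurkova, \emph{Local energy statistics in disordered systems: a proof of the local REM conjecture}, Comm. Math. Phys. 263 (2006).
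\bibitem{Bre} L.~Breiman, \emph{Probability}, Addison-Wesley, 1968.
\bibitem{CF1} F.~Concetti and S.~Franchini, \emph{REM universality for linear random energy}, arXiv:2604.06122.
\bibitem{CF2} F.~Concetti and S.~Franchini, \emph{REM universality and Poisson--Dirichlet Gibbs weights for linear random energy}, arXiv:2606.07757.
\bibitem{Der} B.~Derrida, \emph{Random-energy model: an exactly solvable model of disordered systems}, Phys. Rev. B 24 (1981).
\bibitem{GS} L.~Gurvits and A.~Samorodnitsky, \emph{Bounds on the permanent and some applications}, Proc. FOCS 2014; see also L.~Gurvits, arXiv:1106.2844.
\bibitem{HL} O.~Heilmann and E.~Lieb, \emph{Theory of monomer-dimer systems}, Comm. Math. Phys. 25 (1972).
\bibitem{HBM} J.~Houdayer, J.~Boutet de Monvel and O.~Martin, \emph{Comparing mean field and Euclidean matching problems}, Eur. Phys. J. B 6 (1998).
\bibitem{Lel} M.~Lelarge, \emph{Counting matchings in irregular bipartite graphs and random lifts}, Proc. SODA 2017.
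\bibitem{MP1} M.~M\'ezard and G.~Parisi, \emph{Replicas and optimization}, J. Physique Lett. 46 (1985).
\bibitem{MP2} M.~M\'ezard and G.~Parisi, \emph{The Euclidean matching problem}, J. Physique 49 (1988).
\bibitem{PY} J.~Pitman and M.~Yor, \emph{The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator}, Ann. Probab. 25 (1997).
\bibitem{SABP} M.~Sander, P.~Ablin, M.~Blondel and G.~Peyr\'e, \emph{Sinkformers: transformers with doubly stochastic attention}, Proc. AISTATS 2022.
\bibitem{Shk} J.~Shkrob, \emph{Free energy of the bipartite random assignment problem}, arXiv:2611.30801.
\bibitem{Tal} M.~Talagrand, \emph{Matching random samples in many dimensions}, Ann. Appl. Probab. 2 (1992).
\bibitem{Von} P.~Vontobel, \emph{The Bethe permanent of a nonnegative matrix}, IEEE Trans. Inform. Theory 59 (2013).
\bibitem{Was} J.~W\"astlund, \emph{Replica symmetry of the minimum matching}, Ann. of Math. 175 (2012).
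\end{thebibliography}

\end{document}
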